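# The Price of Stochastically Improving upon FCFS

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a scheduling policy *safe* if its response time is stochastically no larger than under First-Come First-Served (FCFS). The Nudge policy showed that a safe policy can beat FCFS, but its gain in mean response time is small. How large can the gain be? Can a safe policy compete with Shortest Remaining Processing Time (SRPT), which minimizes the mean?

We show that in the M/G/1 the answer changes at the exponent $\alpha^*=(3+\sqrt3)/2\approx2.366$. If job sizes have a finite moment of order above $\alpha^*$, then every safe policy, even one that sees the future, has mean response time at least a constant times that of FCFS, uniformly in the load. If the sizes are also unbounded, this is worse than SRPT by a factor that diverges in heavy traffic. In contrast, if job sizes have a power-law tail of index $1<\alpha<\alpha^*$, then SRPT itself is safe at all sufficiently high loads. For light-tailed job sizes, we determine the best heavy-traffic constant as the value of a linear program, and we give safe online policies that approach it.

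## 1 Introduction

### 1.1 The Case for Safe Policies

An operator who replaces FCFS by a size-based policy usually gains in mean response time and risks losing at high percentiles. Grosof, Yang, Scully and Harchol-Balter [1] showed that this risk can be avoided. For continuous class I job size distributions with minimum size zero, their Nudge policy satisfies
$$\mathbf P\{T>t\}\le \mathbf P\{T^{\rm FCFS}>t\}\qquad\text{for all }t, \tag{1}$$
where $T$ denotes response time. We call any policy satisfying (1) *safe*. A safe policy meets every percentile objective that FCFS meets.

### 1.2 The Case for Lower Bounds

Nudge moves each job by at most one position, so it saves at most one mean job size on average. At high load this is a vanishing fraction of the mean response time. SRPT can save nearly all of it. The paper [1] proposes exploring the frontier of stochastic improvement, and the gap between Nudge and SRPT leads to the following question.

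> *How small can the mean response time of a safe policy be?*

### 1.3 Our Answer: A Threshold at $(3+\sqrt3)/2$

Let $\rho$ be the load and $\varepsilon=1-\rho$. With finite variance, the system holds work of order $1/\varepsilon$ under any work-conserving policy. A policy can only choose which jobs hold that work. To make the mean small, it must place the work in a few large jobs, which then wait a long time. Safety limits how many jobs may wait that long.

Suppose $\mathbf P\{S>x\}\approx x^{-\alpha}$ with $\alpha>2$. SRPT places the work in the largest jobs, those making up a fraction $\varepsilon$ of the load. They are a fraction $\varepsilon^{\alpha/(\alpha-1)}$ of all jobs, and they wait about $\varepsilon^{-2}$. Under FCFS, a fraction $\varepsilon^{2\alpha-3}$ of jobs wait that long. The two exponents agree at
$$\alpha^*=\frac{3+\sqrt3}{2}.$$

This heuristic predicts when SRPT is safe, and we prove that the prediction is correct. We also prove that no intermediate regime exists. Above $\alpha^*$, *no* safe policy improves the mean of FCFS by more than a constant factor.

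### 1.4 Contributions and Roadmap

- In Section 5, we prove the lower bound for all safe policies, assuming a finite moment of order above $\alpha^*$ (Theorem 4.1).
- In Section 6, we prove that SRPT stochastically improves upon FCFS at high load when the tail index lies in $(1,\alpha^*)$ (Theorem 4.2).
- In Section 7, we show that the lower bound is exact in heavy traffic for light-tailed sizes, using a policy we call Timetable (Theorem 4.3).
- In Section 8, we bound the constant explicitly. In the M/M/1, no safe policy reduces the mean by a factor of 4 at any load.

## 2 Prior Work

### 2.1 Improving upon FCFS: Progress on the Tail Constant

Van Houdt [2] analyzed Nudge-$K$, which allows more swaps, and gave numerical examples in which it is safe and in which it is not. Yu and Scully [3] introduced Boost and proved that it has the optimal asymptotic tail constant for class I sizes. Harlev, Yu and Scully [4] treated unknown sizes, and Charlet and Van Houdt [5] treated policies that use only job types. Boost has often been observed to be safe [3, 5]. We know of no earlier bound on what the constraint (1) costs in mean response time.

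### 2.2 Mean versus Tail: Results for Large $t$

SRPT minimizes mean response time [6], and its heavy-traffic mean is studied in [7]. Its asymptotic tail is good for regularly varying sizes and poor for light-tailed sizes [8]. Scully and van Kreveld [9] show that a near-optimal mean is compatible with avoiding the worst decay rate. These tail results fix the load and let $t\to\infty$. They cannot detect $\alpha^*$, which arises at $t\approx\varepsilon^{-2}$.

### 2.3 Heavy Traffic: The Ideas We Borrow

Reducing heavy-traffic scheduling to a static problem of dividing the current work among job classes is due to Van Mieghem [10]. Doytchinov, Lehoczky and Shreve [11] analyzed earliest-deadline-first scheduling in heavy traffic. We use both ideas. Weak convergence alone does not suffice here, because (1) must hold at every $t$ and a vanishing fraction of jobs might hold all the work. The two regimes of the FCFS tail under power laws are described in [12].

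## 3 Model

### 3.1 Notation

We consider an M/G/1 queue with known job sizes distributed as $S>0$. We normalize $\mathbf E[S]=1$, so the arrival rate is $\rho=1-\varepsilon<1$. The distribution of $S$ stays fixed as $\rho$ varies. We write $F$ for its distribution function, $\bar F=1-F$, and $Q$ for its quantile function.

Job $j\in\mathbb Z$ has size $S_j$ and arrives at time $r_j$, with $r_0=0$ and $A_j=r_{j+1}-r_j$. Let $W(u)$ be the work at time $u$ under a work-conserving server, and let $W_j$ be the work found by job $j$. FCFS starts job $j$ at time $P_j=r_j+W_j$. We write $W=W_0$ and $T=T_0$, so $T^{\rm FCFS}=W+S_0$.

A *policy* allocates a unit-rate server to jobs that have arrived, with preemption allowed, so that the sequence $(A_j,S_j,T_j)$ is stationary. It may randomize, idle, and use knowledge of the future. It is *online* if it does not use the future.

### 3.2 Safe Policies

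**Definition 3.1.** A policy is *safe* if it satisfies (1). As in [1], it *stochastically improves upon FCFS* if, in addition, (1) is strict for every $t$ above the infimum of the support of $S$. When $\mathbf E[S^2]<\infty$, define
$$R(\rho)=\inf_{\text{safe policies}}\frac{\mathbf E[T]}{\mathbf E[T^{\rm FCFS}]}.$$

We call $S$ *light-tailed* if $\mathbf E[e^{\theta S}]<\infty$ for some $\theta>0$. We say it has *tail index* $\alpha$ if $\bar F(x)=x^{-\alpha+o(1)}$ as $x\to\infty$.

### 3.3 The FCFS Waiting Time

We use the following standard facts [13]. The Pollaczek–Khinchine formula gives
$$W\overset{d}{=}Y_1+\dots+Y_N, \tag{2}$$
where the $Y_i$ have density $\bar F$, $\mathbf P\{N=n\}=\varepsilon\rho^n$, and all these variables are independent. If $\mathbf E[S^2]<\infty$, then $\bar w:=\mathbf E[W]=\rho\,\mathbf E[S^2]/(2\varepsilon)$, and $W/\bar w$ converges in distribution to $\mathrm{Exp}(1)$ as $\rho\to1$.

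If $S$ is light-tailed and $\rho$ is near 1, there is $\gamma>0$ with $\rho\int_0^\infty e^{\gamma y}\bar F(y)\,dy=1$. Equivalently, $\mathbf E[e^{\gamma(S_0-A_0)}]=1$. This is the decay rate called $\theta^*$ in [1], and $\gamma\to0$ as $\rho\to1$.

**Lemma 3.2.** *If $S$ is light-tailed, there is a constant $c_0$ such that for all $\rho$ near 1 and all $t\ge0$,*
$$e^{-\gamma(t+c_0)}\le \mathbf P\{W>t\}\le e^{-\gamma t}. \tag{3}$$
*In particular, $\gamma\bar w\to1$.*

*Proof.* Tilting (2) gives $\mathbf P\{W>t\}=e^{-\gamma t}\,\mathbf E[e^{-\gamma B_t}]$. Here $B_t$ is the overshoot over $t$ of a renewal process whose increments $\xi$ have density $\rho e^{\gamma y}\bar F(y)$. Lorden's inequality [14] states that $\mathbf E[B_t]\le\mathbf E[\xi^2]/\mathbf E[\xi]$, and this ratio stays bounded as $\rho\to1$. Jensen's inequality gives the lower bound. ∎

### 3.4 The Limit Problem

**Definition 3.3.** Let $Z\sim\mathrm{Exp}(1)$ be independent of $S$. A random variable $X\ge0$, defined jointly with $(Z,S)$, is *feasible* if

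- **(F1)** $\mathbf E[SX\mid Z]\ge Z$ almost surely, and
- **(F2)** $\mathbf P\{X>x\}\le e^{-x}$ for all $x\ge0$.

Define $\kappa(S)=\inf\{\mathbf E[X]:X\text{ feasible}\}$.

Here $Z$ is the scaled work and $X$ is the scaled response time. Condition (F1) says that the jobs present must hold the work, and (F2) is safety. Both are linear in the joint law, so $\kappa(S)$ is the value of a linear program. FCFS corresponds to $X=Z$.

### 3.5 Scheduling Algorithm: Timetable

Give each job a *rank* $V_j$, uniform on $(0,1)$, with $S_j=Q(V_j)$. At atoms of $S$, the rank is drawn at random. Since $Q$ is nondecreasing, $\mathbf E[S;V\le v]\le v$.

**Definition 3.4.** A *timetable* consists of an integer $H\ge2$, numbers $0<v_0\le1/10$ and $0<\delta\le v_0/4$ with $1/\delta$ an integer, and nondecreasing functions $f_0,f_1,\ldots:(0,1)\to\delta\mathbb Z$ such that

- **(T1)** $|f_i(v)-i\delta|\le H$;
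- **(T2)** $f_i(v)=-\delta$ if $i\delta<1$ and $v\le v_0$, and $f_i(v)\ge0$ otherwise;
- **(T3)** $\mathbf E[Sf_i(V)]\ge(i+1)\delta$.

The *Timetable* policy gives job $j$ the deadline
$$d_j=r_j+f_i(V_j)/\gamma,\qquad i=\lfloor\gamma W_j/\delta\rfloor.$$
It preemptively serves the job with the earliest deadline, breaking ties by arrival order. This policy is online. We call $i$ the job's *bin*, and we call the job *express* if $f_i(V_j)=-\delta$.

## 4 Main Results

### 4.1 Above the Threshold, Safe Policies Gain Only a Constant Factor

**Theorem 4.1 (Lower Bound).** *Suppose $\mathbf E[S^p]<\infty$ for some $p>\alpha^*$.*

1. *For any loads $\rho_n\to1$ and any policies safe at those loads, $T/\bar w$ converges in distribution along a subsequence to a feasible $X$.*
2. *We have $\liminf_{\rho\to1}R(\rho)\ge\kappa(S)>0$ and $\inf_{0<\rho<1}R(\rho)>0$.*

### 4.2 Below the Threshold, Safety Is Free

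**Theorem 4.2 (Safety of SRPT).** *Suppose $S$ has tail index $\alpha\in(1,\alpha^*)$. Then SRPT stochastically improves upon FCFS at all loads sufficiently close to 1.*

### 4.3 For Light Tails, the Lower Bound Is Exact

**Theorem 4.3 (Achievability).** *Suppose $S$ is light-tailed and not deterministic. For every feasible $X$ and $\eta\in(0,1)$, there is a timetable such that Timetable stochastically improves upon FCFS at all loads sufficiently close to 1, and*
$$\limsup_{\rho\to1}\mathbf P\{T/\bar w>x+\eta\}\le\mathbf P\{X>x\}+\eta\qquad\text{for all }x\ge0.$$
*Consequently, $\lim_{\rho\to1}R(\rho)=\kappa(S)$.*

For light tails, Theorems 4.1 and 4.3 thus describe the whole heavy-traffic frontier of safe response time distributions, and not only the best mean.

### 4.4 The Size of the Price

For deterministic $S$, (F1) gives $\kappa(S)=1$. Otherwise we have the following bounds.

**Proposition 4.4 (Explicit Bounds).** *Suppose $\mathbf E[S^2]<\infty$ and $S$ is not deterministic. Let $h=\mathbf E[S\ln S]>0$, and let $u\in(0,1)$ solve $\int_0^uQ(1-v)\ln(1/v)\,dv=1$. Then*
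$$u\bigl(1+\ln(1/u)\bigr)\le\kappa(S)\le e^{-h}<1.$$
*In the M/M/1, $R(\rho)>1/4$ at every load, and $\lim_{\rho\to1}R(\rho)<2/3$.*

**Corollary 4.5 (Dichotomy).** *Suppose $S$ is unbounded and $\mathbf E[S^2]<\infty$. Let $\Pi(\rho)$ be the infimum of $\mathbf E[T]/\mathbf E[T^{\rm SRPT}]$ over safe policies.*

1. *If $S$ has tail index below $\alpha^*$, then $\Pi(\rho)=1$ for all $\rho$ near 1, and $R(\rho)\to0$.*
2. *If $S$ has a finite moment of order above $\alpha^*$, then $\Pi(\rho)\to\infty$ as $\rho\to1$.*

## 5 Proof of Theorem 4.1: Lower Bound

We first write the work in terms of the jobs that hold it. We then show that a safe policy cannot hide the work in a vanishing fraction of the jobs. This second step is where $\alpha^*$ appears.

### 5.1 Intermediate Lemmas

Let $\beta$ be the first time after 0 at which $W(\cdot)$ reaches zero.

**Lemma 5.1.** *For every policy and every bounded measurable $\psi\ge0$,*
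$$\mathbf E[W\psi(W)]\le\rho\,\mathbf E\Bigl[S_0\int_0^{\min(T,\beta)}\psi(W(u))\,du\Bigr].$$

*Proof.* Consider a time $u$ in a busy period of $W(\cdot)$. The policy has done no more work on the jobs of this busy period than a work-conserving server has. So those of them that have arrived and are unfinished have total size at least $W(u)$.

Multiply this inequality by $\psi(W(u))$ and take expectations in the time-stationary system. Poisson arrivals see time averages, which gives the left side. Campbell's formula ($H=\lambda G$, see [15]) gives the right side. ∎

**Lemma 5.2.** *Suppose $\mathbf E[S^p]<\infty$ with $\alpha^*<p<3$. Fix $b>0$, and let $O$ be the time in $[0,\beta]$ during which $W(u)\le b\bar w$. There is $r>p/(p-1)$ such that $\mathbf E[(\min(T,O)/\bar w)^r]$ is bounded over all $\rho\ge1/2$ and all safe policies.*

*Proof.* The condition $p>\alpha^*$ gives $p/(p-1)<2p-3$. We can therefore choose $r$ with
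$$\max\Bigl\{\frac p{p-1},\,p-1\Bigr\}<r<\min\{2,\,2p-3\}.$$
Next choose $\nu>0$ so small that
$$r-1-(2+\nu)(r-p+1)\ge0. \tag{4}$$
This is possible because at $\nu=0$ the left side equals $2p-3-r>0$. Put $t_1=\varepsilon^{-2-\nu}$, and note that
$$\min(T,O)\le\min(T,t_1)+O\,\mathbf 1\{O>t_1\}.$$
Below, $C$ denotes constants independent of the load and policy. Recall that $\bar w$ has order $1/\varepsilon$.

*The second term.* From initial work $w$, the mean time to empty is $w/\varepsilon$. From $w>b\bar w$, the work must pass through $b\bar w$ before it contributes to $O$. So the mean of $O$ is at most $b\bar w/\varepsilon$ from every initial state. Expanding $O^k$ as an ordered $k$-fold integral and applying the Markov property gives $\mathbf E[O^k]\le k!\,(b\bar w/\varepsilon)^k$. Hence
$$\mathbf E[O^r;O>t_1]\le \frac{\mathbf E[O^k]}{t_1^{k-r}}\le C\varepsilon^{\nu k-(2+\nu)r},$$
which is bounded for a large fixed $k$.

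*The first term.* By safety, $\mathbf E[\min(T,t_1)^r]\le\mathbf E[(\min(W,t_1)+S_0)^r]$. By (2), $\min(W,t_1)$ is stochastically at most $\sum_{i\le N}Y_i'$, where $Y_i'=\min(Y_i,t_1)$. Since $\mathbf E[Y^{p-1}]<\infty$, we have $\mathbf E[Y']\le C$ and $\mathbf E[(Y')^r]\le Ct_1^{r-p+1}$.

The von Bahr–Esseen inequality [16] states that $\mathbf E|\sum\xi_i|^r\le2\sum\mathbf E|\xi_i|^r$ for independent centered $\xi_i$ and $1\le r\le2$. Applying it conditionally on $N$ gives
$$\varepsilon^r\,\mathbf E\Bigl[\Bigl(\sum_{i\le N}Y_i'\Bigr)^r\Bigr]\le C\varepsilon^r\bigl(\mathbf E[N^r]+\mathbf E[N]\,t_1^{r-p+1}\bigr)\le C\bigl(1+\varepsilon^{\,r-1-(2+\nu)(r-p+1)}\bigr).$$
This is bounded by (4). ∎

### 5.2 Main Proof

We may assume $p<3$. By safety, the vectors $(T/\bar w,W/\bar w,S_0)$ are tight. Pass to a subsequence along which they converge in distribution to $(X,Z,S)$. Then $Z\sim\mathrm{Exp}(1)$ is independent of $S$, and safety gives (F2).

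To prove (F1), let $\psi:[0,\infty)\to[0,1]$ be continuous and vanish outside $[0,b]$. Put
$$J=\frac1{\bar w}\int_0^{\min(T,\beta)}\psi(W(u)/\bar w)\,du.$$
Lemma 5.1 gives
$$\mathbf E[(W/\bar w)\,\psi(W/\bar w)]\le\mathbf E[S_0J]. \tag{5}$$

Let $\Lambda(v)$ be the work arriving in $(0,v]$. Then $|W(u)-W|\le S_0+2\sup_{v\le u}|\Lambda(v)-v|$. For fixed $K$ and $u\le K\bar w$, Doob's inequality bounds the supremum by $\varepsilon K\bar w+O_P(\sqrt{\bar w})=o_P(\bar w)$. Since $T/\bar w$ is tight and $\psi$ is uniformly continuous,
$$\bigl(J-(T/\bar w)\,\psi(W/\bar w)\bigr)^+\to0\quad\text{in probability}.$$

Moreover, $J\le\min(T,O)/\bar w$. Lemma 5.2 and Hölder's inequality, with $1/p+1/r<1$, show that $S_0J$ is uniformly integrable. Passing to the limit in (5) yields
$$\mathbf E[Z\psi(Z)]\le\mathbf E[SX\psi(Z)].$$
This holds for all such $\psi$, which proves (F1) and part 1.

For part 2, note that $\mathbf E[T^{\rm FCFS}]/\bar w\to1$. Part 1 and Fatou's lemma give $\liminf R(\rho)\ge\kappa(S)$, and $\kappa(S)>0$ by Proposition 4.4. At loads bounded away from 1, $T\ge S_0$ gives $R(\rho)\ge1/(1+\bar w)$, which is bounded away from zero. ∎

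## 6 Proof of Theorem 4.2: Safety of SRPT

In this section, $T$ is the SRPT response time and $\rho\ge1/2$.

### 6.1 Intermediate Lemmas

For $x>0$, define
$$\varepsilon_x=1-\rho\,\mathbf E[S;S\le x],\qquad m_x=\mathbf E[S^2;S\le x],\qquad \tau_x=\max\Bigl\{\frac{x}{\varepsilon_x},\frac{2m_x}{\varepsilon_x^2}\Bigr\}.$$

**Lemma 6.1.** *For all $x,t>0$, we have $\mathbf P\{T>t\}\le\bar F(x)+15\,e^{-t/(2\tau_x)}$.*

*Proof.* Call a job *$x$-relevant* if its remaining size is at most $x$. SRPT serves a relevant job whenever one is present. A job of original size above $x$ becomes relevant only while in service, and at that moment it is the only relevant job.

Look back from time 0 to the last moment at which such a conversion occurred or no relevant job was present. The relevant work was then at most $x$. Since then it has drained at rate 1 and grown only through arrivals of size at most $x$. So job 0 finds relevant work at most $x+W^{(x)}$, where $W^{(x)}$ is the work in a queue fed only by those arrivals.

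If $S_0\le x$, no conversion occurs while job 0 is present. Thus $T>t$ implies $2x+W^{(x)}+\Lambda^{(x)}(t)>t$, where $\Lambda^{(x)}(t)$ is the total size of the arrivals in $(0,t]$ of size at most $x$.

Let $\zeta=1/(\varepsilon_x\tau_x)=\min\{1/x,\ \varepsilon_x/(2m_x)\}$. Using $e^y-1\le y+y^2$ on $[0,1]$,
$$\phi:=\rho\,\mathbf E[e^{\zeta S}-1;S\le x]\le\zeta(1-\varepsilon_x)+\zeta^2m_x\le\zeta(1-\varepsilon_x/2).$$
The Pollaczek–Khinchine formula gives $\mathbf E[e^{\zeta W^{(x)}}]=\varepsilon_x\zeta/(\zeta-\phi)\le2$. Also $\mathbf E[e^{\zeta(\Lambda^{(x)}(t)-t)}]=e^{t(\phi-\zeta)}\le e^{-t/(2\tau_x)}$ and $e^{2\zeta x}\le e^2$. The claim follows from independence and Markov's inequality. ∎

**Lemma 6.2.** *With $q(t)=\int_t^\infty\bar F(y)\,dy$, we have $\mathbf P\{T^{\rm FCFS}>t\}\ge\frac14\min\{1,q(t)/\varepsilon\}$.*

*Proof.* In (2), the probability that some $Y_i$ with $i\le N$ exceeds $t$ is $\rho q(t)/(\varepsilon+\rho q(t))$. ∎

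### 6.2 Main Proof

All $o(1)$ terms below are uniform in $\rho\in[1/2,1)$. The tail index assumption gives
$$q(t)\ge t^{-(\alpha-1)+o(1)},\qquad \varepsilon_x\ge\max\{\varepsilon,\ x^{-(\alpha-1)+o(1)}\},\qquad m_x\le x^{(2-\alpha)^++o(1)}.$$
Hence $\tau_x\le x^{a+o(1)}$, where $a=\max\{\alpha,2\alpha-2\}$. Applying Lemma 6.1 with $x=t^{(1-\nu)/a}$ for arbitrarily small $\nu>0$ gives
$$\mathbf P\{T>t\}\le t^{-\alpha/a+o(1)}. \tag{6}$$

**Large $t$.** We claim that $\mathbf P\{T>t\}=o(q(t)/\varepsilon)$ as $t\to\infty$, uniformly in the load. If $\alpha<2$, this follows from (6), because $\alpha/a=1>\alpha-1$.

Suppose $2\le\alpha<\alpha^*$. Then we can choose $\nu>0$ with
$$\frac{\alpha}{2\alpha-2}>\alpha-\frac32+\nu\qquad\text{and}\qquad\frac{\alpha-1}{2}+\alpha\nu<1.$$
There are two cases.

- If $\varepsilon\le t^{-1/2+\nu}$, then $q(t)/\varepsilon\ge t^{-(\alpha-3/2+\nu)+o(1)}$. The claim follows from (6).
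- If $\varepsilon>t^{-1/2+\nu}$, take $x=\varepsilon t^{1-\nu}\in[t^{1/2},t]$. Then $\tau_x\le\max\{t^{1-\nu},t^{1-2\nu+o(1)}\}$, so the exponential term in Lemma 6.1 is $o(q(t))$. The other term satisfies
$$\bar F(x)\le\varepsilon^{-\alpha}t^{-\alpha+\alpha\nu+o(1)}\le\varepsilon^{-1}\,t^{(\alpha-1)/2-\alpha+\alpha\nu+o(1)}=o(q(t)/\varepsilon).$$

By the claim, (6) and Lemma 6.2, there is a $t_0$, independent of the load, such that (1) is strict for all $t\ge t_0$.

**Small $t$.** A job of size $y\le t_0$ has response time exactly $y$ if it finds no $y$-relevant job and nothing arrives in the next $t_0$ time units. The server works on $y$-relevant jobs a fraction $\rho\,\mathbf E[\min(S,y)]$ of the time. So this event has probability at least
$$c_1=e^{-t_0}\,\mathbf E[(S-t_0)^+]>0.$$
For $t\le t_0$, it follows that $\mathbf P\{T\le t\}\ge c_1F(t)$. On the other hand, $\mathbf P\{T^{\rm FCFS}\le t\}\le F(t)\,\mathbf P\{W\le t_0\}$. By (2), $\mathbf P\{W\le t_0\}<c_1$ once $\rho$ is close enough to 1. So (1) holds for $t\le t_0$, strictly whenever $F(t)>0$. ∎

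## 7 Proof of Theorem 4.3: Achievability

We first round $X$ to a timetable with slack in (F2). We then show that deadlines are nearly met, except on an event that is negligible *relative to* the FCFS tail. Express jobs handle the smallest values of $t$.

### 7.1 Intermediate Lemmas

We start from an explicit feasible variable,
$$X^\circ=(Z+\ln S-h)^+,\qquad h=\mathbf E[S\ln S]>0.$$
Its form is suggested by the Boost function of [3], which for small $\gamma$ is approximately a constant minus $(\ln s)/\gamma$. Dropping the positive part proves (F1). Conditioning on $S$ gives
$$\mathbf P\{X^\circ>x\}\le\mathbf E[Se^{-h-x}]=e^{-h}e^{-x}\qquad(x\ge0). \tag{7}$$

**Lemma 7.1 (Rounding).** *Let $X$ be feasible and $\eta\in(0,1)$. There are $c\in(0,\eta/8)$ and a timetable with $\delta\le c$ such that $\tilde X=f_{\lfloor Z/\delta\rfloor}(V)$ satisfies, for all $x\ge0$,*
$$\mathbf P\{\tilde X>x\}\le(1-2c)e^{-x}\qquad\text{and}\qquad\mathbf P\{\tilde X>x\}\le\mathbf P\{X>x\}+\eta.$$

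*Proof.* Let $X'$ equal $X^\circ$ with probability $\eta/2$ and $X$ otherwise, according to an independent coin. Put $c=\eta(1-e^{-h})/8$. Then $X'$ satisfies (F1), and $\mathbf P\{X'>x\}\le(1-4c)e^{-x}$.

We will choose $H$ and $s\in(0,1/2]$ below, independently of $\delta$. We then take $v_0=\min\{1/10,\ s/(H+2)\}$ and $\delta\le\min\{v_0/4,c\}$ with $1/\delta$ an integer. Write $z=\delta\lfloor Z/\delta\rfloor$.

*Clipping.* Clip $X'$ to $[z-H,z+H]$ and round down to $\delta\mathbb Z$, obtaining $U_0$. Then $0\le U_0\le\max\{X',Z-H\}$, and
$$\mathbf E[SU_0\mid z]\ge z-\delta-g(z),\qquad\text{where } g(z)=\mathbf E[S(X'-z-H)^+\mid z].$$

*Restoring the work.* Given $z$, flip an independent coin with success probability $\min\{1,g(z)+2s\}$. Set $U=z+1$ on success and $U=U_0$ otherwise. Since $2\delta\le s\le1/2$,
$$\mathbf E[SU\mid z]\ge z+\delta+s.$$

The probability of success together with $z+1>x$ is at most $2se^{1-x}+\mathbf E[g(z);z>x-1]$. To bound the last term, split the range of $Z$ into unit intervals and apply Cauchy–Schwarz. Using $\mathbf E[((X'-y)^+)^2]\le2e^{-y}$ for $y\ge0$,
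$$\begin{aligned}
\mathbf E[g(z);z>x-1]&\le\sum_{k\ge0}\mathbf E\bigl[S\,(X'-(x+k+H-2))^+;\ x+k-1<Z\le x+k\bigr]\\
&\le\sum_{k\ge0}\bigl(\mathbf E[S^2]\,e^{1-x-k}\bigr)^{1/2}\bigl(2e^{-(x+k+H-2)}\bigr)^{1/2}=Ce^{-H/2}e^{-x},
\end{aligned}$$
where $C$ depends only on $\mathbf E[S^2]$. Therefore
$$\mathbf P\{U>x\}\le\mathbf P\{X'>x\}+\bigl(e^{-H}+2es+Ce^{-H/2}\bigr)e^{-x}.$$
Choose $H$ and $s$ so that the bracket is at most $2c$. Then $U$ satisfies both claimed tail bounds.

*Sorting.* Let $f_i$ be the quantile function of $U$ given $z=i\delta$. The rearrangement inequality gives $\mathbf E[Sf_i(V)]\ge(i+1)\delta+s$. Finally, lower $f_i(v)$ to $-\delta$ when $i\delta<1$ and $v\le v_0$. This costs at most $(H+2)v_0\le s$, so (T1)–(T3) hold. The resulting $\tilde X$ is stochastically at most $U$. ∎

Now fix a timetable. Below, $o(1)$ refers to $\rho\to1$ and is uniform in $x$ and in the bin. With $K=H+1$, condition (T1) gives
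$$|d_j-P_j|\le K/\gamma. \tag{8}$$

The jobs in $\mathcal J=\{j:d_j\le d_0\}$ have preemptive priority over all others. Let $r_m$ be the start of the period of continuous service to $\mathcal J$ that contains time 0. Then $m\le0$, and
$$T\le r_m+\sum_{j\ge m,\ j\in\mathcal J}S_j. \tag{9}$$
We will also use the FCFS inequality
$$r_m+\sum_{j=m}^{l-1}S_j\le P_l\qquad(l\ge m). \tag{10}$$

Put $n=\lceil(2K+1)/\gamma\rceil$. Let $\mathcal G$ be the event that, for all $-n\le k\le l\le n$ and all intervals $I\subseteq(0,1)$,
$$\Bigl|\sum_{j=k}^l\bigl(S_j\mathbf 1\{V_j\in I\}-\mathbf E[S;V\in I]\bigr)\Bigr|\le\frac\omega\gamma\qquad\text{and}\qquad\Bigl|\sum_{j=k}^l(A_j-1)\Bigr|\le\frac\omega\gamma.$$
For fixed $\omega>0$ we have $\mathbf P\{\mathcal G\}\to1$. This follows from Kolmogorov's inequality for intervals with endpoints in a fine finite grid, and from monotonicity in $I$ for other intervals. We may therefore let $\omega\to0$ slowly enough that still $\mathbf P\{\mathcal G\}\to1$.

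Let $\mathcal N$ be the event that $\gamma W$ is within $2\omega$ of $\delta\mathbb Z$, and put $\mathcal E=\mathcal G\setminus\mathcal N$.

**Lemma 7.2 (Deadlines Are Nearly Met).** *For $\rho$ near 1, on $\mathcal E$ we have $T\le\max\{d_0,0\}+\delta/(2\gamma)$.*

*Proof.* On $\mathcal G$, we have $|r_j-j|\le\omega/\gamma$ for $|j|\le n$. Lindley's recursion also gives $|W_j-W_0|\le2\omega/\gamma$. So on $\mathcal E$, all these jobs are in the same bin $i$. Moreover, $P_n-P_0>2K/\gamma$, so by (8) no job after $n$ belongs to $\mathcal J$. We consider two cases in (9).

*Case $m\le-n$.* By (9) and (10),
$$T\le P_{-n}+\sum_{|j|\le n,\ j\in\mathcal J}S_j,\qquad\text{where } P_{-n}\le-n+\frac{(i+1)\delta+\omega}{\gamma}.$$
The function $f_i$ takes a bounded number of values $y$, each on an interval $I_y$. A job $j\in\mathcal J$ with $|j|\le n$ and $V_j\in I_y$ satisfies $j\le d_0+(\omega-y)/\gamma$. So the sum is at most
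$$\sum_y\Bigl(\mathbf E[S;V\in I_y]\Bigl(n+1+d_0+\frac{\omega-y}{\gamma}\Bigr)+\frac\omega\gamma\Bigr)=n+d_0-\frac{\mathbf E[Sf_i(V)]}{\gamma}+o(1/\gamma).$$
By (T3), $T\le d_0+o(1/\gamma)$.

*Case $-n<m\le0$.* Put $d=\max\{d_0,0\}$. By (T2), each job in $\mathcal J$ either arrives by time $d$ or is an express job arriving in $(d,d+\delta/\gamma]$. On $\mathcal G$, the jobs of the first kind with index in $[m,n]$ have total size at most $d-r_m+o(1/\gamma)$. Those of the second kind have total size at most $(v_0\delta+o(1))/\gamma$. Now (9) and $v_0\le1/10$ give the claim. ∎

**Lemma 7.3 (Exceptions Are Negligible).** *Uniformly in $x\ge0$, we have $\mathbf P\{\mathcal E^c,\ \gamma T>x\}=o(1)\,e^{-x}$.*

*Proof.* Let $l\ge0$ be the last index with $P_l\le P_0+2K/\gamma$. By (8), $\mathcal J$ contains no job after $l$. So (9) and (10) give
$$T\le P_l+S_l\le W+2K/\gamma+M,$$
where $M=\max\{S_j:j\ge0,\ S_0+\dots+S_{j-1}\le2K/\gamma\}$. The maximum ranges over $O(1/\gamma)$ indices in expectation. Since $S$ is light-tailed,
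$$\mathbf E[e^{2\gamma M}]\le e^2+O(1/\gamma)\,\mathbf E[e^{2\gamma S};S>1/\gamma]=O(1).$$

By (3), $\mathbf P\{|\gamma W-i\delta|\le2\omega\}=o(1)e^{-i\delta}$ uniformly in $i\ge0$. Summing over $i$ gives $\mathbf P\{\mathcal N,\ \gamma W>y\}=o(1)e^{-y}$ uniformly in $y\in\mathbb R$. Since $M$ is independent of $W$,
$$\mathbf P\{\mathcal N,\ \gamma T>x\}\le o(1)\,e^{2K-x}\,\mathbf E[e^{\gamma M}]=o(1)e^{-x}.$$

Next, $W\le W_{-n}+\Delta$, where $\Delta=\max_{0\le k\le n}\sum_{j=-k}^{-1}(S_j-A_j)$. The exponentials $\exp(\gamma\sum_{j=-k}^{-1}(S_j-A_j))$ form a martingale in $k$. Doob's inequality gives
$$\mathbf E[e^{2\gamma\Delta}]\le4\,\mathbf E[e^{2\gamma(S_0-A_0)}]^n\le4\,(1+O(\gamma^2))^n=O(1).$$
The variable $W_{-n}$ is independent of $(\Delta,M,\mathcal G)$, and $\Delta$ is independent of $M$. By (3) and Cauchy–Schwarz,
$$\mathbf P\{\mathcal G^c,\ \gamma T>x\}\le e^{2K-x}\,\mathbf E[e^{\gamma(\Delta+M)};\mathcal G^c]\le O(1)\,\mathbf P\{\mathcal G^c\}^{1/2}e^{-x}.\qquad∎$$

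**Lemma 7.4 (Express Jobs).** *For $\rho$ near 1 and all $t\ge0$, we have $\mathbf P\{T\le t\}\ge v_0F(t)/2$.*

*Proof.* Call a job *overdue* once its deadline is at least $\delta/\gamma$ in the past. Whenever an overdue job is present, the server is working on one. By Lemma 7.2, such a job is either express or one for which $\mathcal E$ fails. Lemma 7.3 with $x=0$ gives $\mathbf P\{\mathcal E^c\}\to0$. So an overdue job is present for a fraction of time at most
$$\mathbf E[S;V\le v_0]+\mathbf E[S_0;\mathcal E^c]\le v_0+o(1).$$

Thus job 0 finds $\gamma W<1$ and no overdue job with probability at least $1-e^{-1}-v_0-o(1)\ge1/2$. This event is independent of $V_0$. If it occurs and $V_0\le v_0$, then job 0 has an earlier deadline than every job present and every later arrival, so $T=S_0$. Therefore
$$\mathbf P\{T\le t\}\ge\tfrac12\min\{F(t),v_0\}\ge v_0F(t)/2.\qquad∎$$

### 7.2 Main Proof

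Use the timetable from Lemma 7.1. By (3), $\mathbf P\{\lfloor\gamma W/\delta\rfloor=i\}\le(1+o(1))\,\mathbf P\{\lfloor Z/\delta\rfloor=i\}$ uniformly in $i$. Also, $V_0$ is independent of $W$. Lemmas 7.2 and 7.3 therefore give, uniformly in $x\ge\delta/2$,
$$\mathbf P\{\gamma T>x\}\le(1+o(1))\,\mathbf P\{\tilde X>x-\delta/2\}+o(1)\,e^{-x}. \tag{11}$$

We verify stochastic improvement in two ranges.

- If $\gamma t\ge\delta$, then (11) and $(1-2c)e^{\delta}\le1-c$ give $\mathbf P\{T>t\}\le(1-c+o(1))e^{-\gamma t}$. By (3), $\mathbf P\{T^{\rm FCFS}>t\}\ge(1-o(1))e^{-\gamma t}$.
- If $\gamma t<\delta$, then $\mathbf P\{T^{\rm FCFS}\le t\}\le F(t)\,\mathbf P\{\gamma W<\delta\}\le(v_0/4+o(1))F(t)$. By Lemma 7.4, $\mathbf P\{T\le t\}\ge v_0F(t)/2$.

The error terms are uniform in $t$. So for all $\rho$ near 1, inequality (1) holds for every $t$, and it is strict whenever $F(t)>0$.

The stated limit bound follows from (11), Lemma 7.1 and $\gamma\bar w\to1$. Safety makes $T/\bar w$ uniformly integrable, so integrating that bound gives
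$$\limsup_{\rho\to1}R(\rho)\le\eta+\int_0^\infty\min\{e^{-x},\ \mathbf P\{X>x\}+\eta\}\,dx.$$
Letting $\eta\to0$ and taking the infimum over $X$ gives $\limsup R(\rho)\le\kappa(S)$. Theorem 4.1 gives the reverse inequality. ∎

## 8 Proofs of Proposition 4.4 and Corollary 4.5: The Size of the Price

*Proof of Proposition 4.4.* The upper bound follows by integrating (7).

For the lower bound, put $a(v)=Q(1-v)$. Both $a(v)$ and $\ln(1/v)$ are nonincreasing with integral 1, and $a$ is not constant. So their product has integral above 1, and $u$ exists.

We use only (F2) and $\mathbf E[SX]\ge1$. Let $x(v)$ be the nonincreasing rearrangement of $X$ on $(0,1)$. By (F2), $x(v)\le\ln(1/v)$, so
$$\begin{aligned}
1\le\int_0^1a(v)x(v)\,dv&\le a(u)\,\mathbf E[X]+\int_0^u(a(v)-a(u))\ln(1/v)\,dv\\
&=a(u)\,\mathbf E[X]+1-a(u)\,u\bigl(1+\ln(1/u)\bigr).
\end{aligned}$$
Since $a(u)>0$, the lower bound follows.

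In the M/M/1, $\varepsilon T^{\rm FCFS}\sim\mathrm{Exp}(1)$ at every load. For any safe policy, $X=\varepsilon T$ thus satisfies (F2), and Lemma 5.1 with $\psi\equiv1$ gives $\mathbf E[S_0X]\ge1$. So the lower bound applies to $R(\rho)$ at every load.

With $L=\ln(1/u)$, the equation for $u$ is $(L^2+2L+2)e^{-L}=1$. Its left side is decreasing and is below 1 at $L=2.68$. Hence
$$R(\rho)\ge(1+L)e^{-L}>3.68\,e^{-2.68}>1/4.$$
Finally, $h$ is one minus Euler's constant, so $e^{-h}<0.66$. Theorem 4.3 gives $\lim R(\rho)<2/3$. ∎

*Proof of Corollary 4.5.* By Theorems 4.1 and 4.2 and the optimality of SRPT [6], it suffices to show that $\varepsilon\,\mathbf E[T^{\rm SRPT}]\to0$. Let $\varepsilon_{x-}$ be the left limit of $\varepsilon_x$. The Schrage–Miller formula [17] gives
$$\mathbf E[T^{\rm SRPT}\mid S_0=x]\le\frac{\rho\,\mathbf E[S^2]}{2\varepsilon_{x-}\varepsilon_x}+\frac x{\varepsilon_x}.$$
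Fix $x_0$. Since $S$ is unbounded, sizes up to $x_0$ contribute $O(1)$ as $\rho\to1$. For larger sizes, use the telescoping identity $\mathbf E[\rho S/(\varepsilon_{S-}\varepsilon_S)]=\rho/\varepsilon$. It gives
$$\limsup_{\rho\to1}\ \varepsilon\,\mathbf E[T^{\rm SRPT}]\le\frac{\mathbf E[S^2]}{2x_0}+\mathbf E[S;S>x_0].$$
Now let $x_0\to\infty$. ∎

## 9 Conclusion

We have measured what it costs to match FCFS at every percentile. For tail indices between 1 and $(3+\sqrt3)/2$, it costs nothing at high load, because SRPT already does so. With a finite moment above that order, it restricts every policy to a constant-factor gain over FCFS. For light tails, the best factor in heavy traffic is exactly $\kappa(S)$.

Three questions remain open. We do not treat tail index exactly $\alpha^*$, where finer properties of the tail may matter. For power laws above $\alpha^*$, we prove the lower bound $\kappa(S)$ but do not show that it is attained. Finally, we have no closed form for $\kappa(S)$, even for exponential job sizes.
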